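\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\newcommand{\e}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Beta}{\operatorname{Beta}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{The best order of mollified finite elements over all meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function of $d$ variables, observed with noise at the $n$ nodes of a mesh, can be reconstructed by convolving its $\mathbb P_k$ interpolant with a kernel of high order. The standard error bound contains a discretisation term $n^{-(k+1)/d}$. We ask how far this term can be lowered by the choice of the mesh alone. We prove that the best order over all quasi-uniform meshes is $n^{-W/d}$, where $W=W(d,k)$ is the first degree at which an explicit symmetric polynomial is nonzero and has constant sign. For $d\leq 3$, we find $W=2\lfloor k/2\rfloor+2$, so that no mesh improves on the classical orders. For cubic elements, this remains true up to dimension six and fails from dimension seven on. For every $k\geq3$, the ratio $W/d$ tends to $k/2-1$ as $d\to\infty$. At a fixed noise level, a suitable mesh makes mollified cubic elements attain the minimax rate for every smoothness, in every dimension. For linear and quadratic elements, this is possible exactly when $d\leq4$ and $d\leq 8$ respectively.
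\end{abstract}

\section{Introduction}

\subsection{Motivation}
Consider a smooth function $f$ on a bounded domain $\Omega\subset\R^d$, and a simplicial mesh of size $h$ carrying Lagrange finite elements of degree $k$, with nodes $x_i$ and basis functions $\phi_i$. At the $n$ nodes lying in $\Omega$, we observe
\[(y_\sigma)_i=f(x_i)+\sigma\xi_i,\]
where $\sigma\geq 0$ is the noise level. Given a kernel $K$ and a bandwidth $\beta$, the function is reconstructed from \emph{mollified basis functions} as
\begin{equation}\label{estimator}
\widehat f_\beta=\sum_{i=1}^n (y_\sigma)_i\,K_\beta\ast\phi_i .
\end{equation}
Convolution of finite element functions goes back to \cite{BS77,Tho77}; see \cite{CLSS03,FOC21} for later developments.

We write $u\lesssim v$ if $u\leq Cv$ for all small $h$, with $C$ independent of $h$, $\beta$ and $\sigma$, and $u\sim v$ if the reverse inequality also holds. Thus $h\sim n^{-1/d}$.

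Hoffmann and Pouchol \cite{HP24} analysed the worst-case error $e(\beta,\sigma,h)$ of \eqref{estimator} over a ball of $H^s$. For a discretisation of order $s_a$, here $s_a=k+1$, a kernel of order $s_r$, and $s$ large enough, they obtained
\begin{equation}\label{HP}
e(\beta,\sigma,h)\lesssim \sigma\min(h/\beta,1)^{d/2}+h^{s_a}+\beta^{s_r}.
\end{equation}
The middle term is insensitive to both the kernel and the bandwidth. It limits the bound when the noise is small. When $d>2s_a$ it does so even at a fixed noise level, since it then exceeds the minimax rate $n^{-s/(2s+d)}$ for large $s$.

Without mollification, the order $k+1$ is the same on all quasi-uniform meshes, and mesh optimisation is a matter of constants, as in \cite{Mir10}. After mollification, only local averages of the interpolation error are seen, and the errors of neighbouring elements may cancel. One instance is well known: for even $k$, the leading errors of two centrally symmetric elements are opposite, which gains one order. This has been exploited for numerical integration in \cite{Chi95,ZSH23}, and recently for weighted integrals of interpolation errors by Hardering, Praetorius and Zavalani \cite{HPZ26}. In dimension one, the fixed sign of Newton--Cotes remainders \cite{Ste27} prevents further cancellation.

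In higher dimension, there is much more freedom in the shapes of the elements. \emph{How small can the discretisation term be made by choosing the mesh, while keeping the elements and the estimator \eqref{estimator}?} We know of no earlier mesh that gains more than the one order just described, nor of an obstruction valid for all meshes when $d,k\geq 2$. This paper answers the question.

\subsection{Main results}
The precise setting is that of Section~\ref{framework}. There we attach to $(d,k)$ a sequence of explicit symmetric forms $F_j$, of degree $j$ in $d+1$ variables. The \emph{saturation order} $W=W(d,k)$ is the least $j>k$ for which $F_j$ is nonzero and does not change sign.

\subsubsection*{The best order over all meshes}

\begin{theorem}\label{thm_order}
For all $d,k\geq1$, the saturation order $W$ is a finite even integer, and the following holds.

\noindent{\rm(i)} There is a periodic triangulation $\mathcal T$ of $\R^d$, depending only on $d$ and $k$, such that on the meshes $h\mathcal T$, for every $M>0$ and $h\leq\beta\leq1$,
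\begin{equation}\label{upper}
e(\beta,\sigma,h)\lesssim \sigma (h/\beta)^{d/2}+h^{\min(s,W)}+\beta^{\min(s,s_r)}+(h/\beta)^M .
\end{equation}
In particular, if $s\geq s_r>W$ and $\sigma\leq1$,
\[\inf_{\beta\geq0} e(\beta,\sigma,h)\lesssim (\sigma^2/n)^{s_r/(2s_r+d)}+n^{-W/d}.\]
{\rm(ii)} On every quasi-uniform family of meshes, $e(\beta,\sigma,h)+\beta^{s_r}\gtrsim h^W$. If $s_r>W$, then
\[\inf_{\beta\geq0} e(\beta,\sigma,h)\gtrsim n^{-W/d}.\]
\end{theorem}

The two parts are proved in Propositions~\ref{prop_upper} and~\ref{prop_lower}. The meshes in (ii) need not be periodic, and may change arbitrarily with $h$.

\subsubsection*{The effect of the dimension}

\begin{theorem}\label{thm_values}
The saturation order has the following properties.
\begin{itemize}
\item[\rm(a)] $W(d,1)=2$ and $W(d,2)=4$ for every $d$.
\item[\rm(b)] $W(d,3)=4$ if and only if $d\leq6$. Moreover, $W(d,3)\geq d/2$ for every $d$.
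\item[\rm(c)] If $d\leq3$, then $W(d,k)=2\lfloor k/2\rfloor+2$ for every $k$.
\item[\rm(d)] For every $k\geq3$,
\[\lim_{d\to\infty}\frac{W(d,k)}{d}=\frac k2-1 .\]
\end{itemize}
\end{theorem}

For fixed $\sigma>0$, call a quasi-uniform family of meshes \emph{rate optimal} if
\[\inf_{\beta\geq 0} e(\beta,\sigma,h)\lesssim n^{-s/(2s+d)}\]
for every $s>d/2$ and every kernel of order $s_r\geq s$. The right-hand side is the classical minimax rate under Gaussian noise \cite{Sto82}.

\begin{corollary}\label{cor}
A rate optimal family exists if and only if $W(d,k)\geq d/2$. For $k=1$ this means $d\leq4$, and for $k=2$ it means $d\leq8$. For $k=3$, a rate optimal family exists in every dimension.
\end{corollary}

We add some comments. {\bf 1)} For $d\leq3$, the term $h^{k+1}$ in \eqref{HP} cannot be improved on any mesh if $k$ is odd. If $k$ is even, the one order gained by symmetry is all that can be gained. {\bf 2)} For $k\geq3$, the exponent $(k+1)/d$ of $n^{-1}$ given by \eqref{HP} tends to zero with growing dimension, whereas the best exponent tends to $k/2-1$. {\bf 3)} This gain is due to the mesh. The standard Kuhn triangulation never exceeds the order $2\lfloor k/2\rfloor+2$, and with cubic elements it is not rate optimal for $d\geq9$ (Remark~\ref{rem_kuhn}). {\bf 4)} The condition $s_r>W$ says that the kernel preserves polynomials of degree $W$. It leaves out kernels whose moments are tuned to undo the error of one particular mesh, as in quasi-interpolation \cite{SF73}. {\bf 5)} The results concern orders of convergence. We do not control the period of $\mathcal T$, its shape regularity, or the dependence of the constants on $d$. Outside the cases listed in (a)--(c), we have no closed formula for $W$.

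\subsection*{Organisation of the paper}
Section~\ref{framework} fixes the setting and defines $W$. In Section~\ref{sec_upper} we construct the optimal mesh and bound its error. Section~\ref{sec_lower} gives the matching lower bound and Corollary~\ref{cor}. Section~\ref{sec_values}, which depends only on Section~\ref{framework}, proves Theorem~\ref{thm_values} and the finiteness of $W$. Two appendices contain the inequalities used there.

\section{Mathematical framework}\label{framework}

\subsection{Statistical model and sampling}
Let $\Omega\subset\R^d$ be a smooth bounded domain, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. For $s>d/2$ and $R>0$, the class $\mathcal F(s,R)$ consists of the real functions $f\in H^s(\R^d)$ that vanish outside $\Omega$ and have norm at most $R$. The noise variables $\xi_i$ are independent, with mean $0$ and variance $1$.

\subsection{Discretisation}
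A \emph{quasi-uniform family} is a family of conforming simplicial triangulations $\mathcal T_h$ of $\R^d$ whose elements satisfy $\diam T\lesssim h$ and $|T|\gtrsim h^d$. The dilates $h\mathcal T$ of a periodic triangulation form such a family. We triangulate the whole space to avoid fitting the boundary; since $f$ vanishes outside $\Omega$, no further data are needed.

Set $N=d+1$. On a simplex with barycentric coordinates $\lambda=(\lambda_0,\dots,\lambda_d)$, the nodes are the points $\lambda=\alpha/k$, with $\alpha\in\N^{N}$ and $|\alpha|=k$. The shape functions are $\varphi_\alpha(\lambda)=\prod_i\binom{k\lambda_i}{\alpha_i}$. Writing $[z^k]$ for the coefficient of $z^k$, we thus have
\begin{equation}\label{gen}
\sum_{|\alpha|=k}\varphi_\alpha(\lambda)\,a^\alpha=[z^k]\prod_{i=0}^d(1+za_i)^{k\lambda_i}.
\end{equation}
The interpolant is $I_hf=\sum_i f(x_i)\phi_i$, the sum running over all nodes of $\mathcal T_h$.

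\subsection{Regularisation and reconstruction error}
A \emph{kernel of order} $s_r$ is a function $K\in C_c^\infty(\R^d)$ of integral $1$ whose moments of degrees $1,\dots,s_r-1$ vanish, while some moment of degree $s_r$ does not. We set $K_\beta=\beta^{-d}K(\cdot/\beta)$. Convolutions are taken over $\R^d$, and $K_0\ast g=g$. The error is
\[e(\beta,\sigma,h)=\sup_{f\in\mathcal F(s,R)}\E\big[\|\widehat f_\beta-f\|^2\big]^{1/2}.\]
As in \cite{HP24}, it splits into variance and bias:
\begin{equation}\label{split}
e(\beta,\sigma,h)^2=\sigma^2\sum_{i=1}^n\|K_\beta\ast\phi_i\|^2+\sup_{f\in\mathcal F(s,R)}\|K_\beta\ast I_hf-f\|^2 .
\end{equation}

\subsection{The saturation order}
From now on, $\lambda$ is uniformly distributed on the standard simplex. For $t\in\R^N$, put $t_\alpha=\alpha\cdot t/k$ and
\[G_j(\lambda,t)=\sum_{|\alpha|=k}\varphi_\alpha(\lambda)(t_\alpha-\lambda\cdot t)^j,\qquad F_j(t)=\E\,G_j(\lambda,t).\]
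The polynomial $F_j$ is symmetric, homogeneous of degree $j$, and unchanged when a constant is added to all the $t_i$. Since interpolation reproduces $\mathbb P_k$, we have $F_0=1$ and $F_1=\dots=F_k=0$.

\begin{definition}
The saturation order $W(d,k)$ is the least $j>k$ such that $F_j\not\equiv0$ and either $F_j\geq0$ or $F_j\leq0$ on $\R^N$.
\end{definition}

Such a $j$ is necessarily even. For a simplex $T$ with vertices $v_0,\dots,v_d$ and $\eta\in\R^d$, write $\eta\cdot T=(\eta\cdot v_0,\dots,\eta\cdot v_d)$. If $T$ is an element of the mesh, then
\begin{equation}\label{moment}
\int_T\sum_i\phi_i(y)\,\big(\eta\cdot(x_i-y)\big)^j\,dy=|T|\,F_j(\eta\cdot T).
\end{equation}
We denote by $\overline F_j(T)$ the mean of $F_j(\eta\cdot T)$ over the unit sphere $|\eta|=1$.

We shall often use a standard fact. If $S$ is a set of $a$ indices, $0<a<N$, then $u=\sum_{i\in S}\lambda_i$ has law $\Beta(a,N-a)$, and it is independent of the \emph{proportions} $\nu_i=\lambda_i/u$ ($i\in S$) and $\nu_i=\lambda_i/(1-u)$ ($i\notin S$).

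\subsubsection*{Vectors with two values}
Suppose $t_i=1$ on $S$ and $t_i=0$ elsewhere. By \eqref{gen}, $G_j(\lambda,t)=g_j(u)$, where
\begin{equation}\label{gj}
g_j(u)=\sum_{m=0}^k\binom{ku}{m}\binom{k-ku}{k-m}\Big(\frac mk-u\Big)^j .
\end{equation}
This is the value at $u$ of the one-dimensional interpolant of $(\cdot-u)^j$. Let $\omega(u)=\prod_{m=0}^k(u-m/k)$, and let $Y$ be the mean of $k$ independent uniform variables on $[0,1]$. The divided difference of a function $g$ at the points $m/k$ equals $\E g^{(k)}(Y)/k!$. Newton's remainder formula therefore gives, for $j>k$,
\begin{equation}\label{newton}
g_j(u)=-\binom{j-1}{k}\,\omega(u)\,\E(Y-u)^{j-k-1}.
\end{equation}

\section{Upper estimates}\label{sec_upper}

\subsection{Construction of the mesh}
\begin{proposition}\label{prop_mesh}
There is a periodic triangulation of $\R^d$ such that, summing over the elements of one period cell,
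\[\sum_T|T|\,F_j(\eta\cdot T)=0\qquad\text{for all }\eta\in\R^d\text{ and }1\leq j<W.\]
\end{proposition}

Define the \emph{moment} of a simplex as the polynomial
\[\mu(T):\eta\mapsto|T|\sum_{k<j<W}F_j(\eta\cdot T),\]
and let $V$ be the finite-dimensional space spanned by all moments. The moment is invariant under translation of $T$, and $|\mu(T)|\leq C|T|\diam T$ for $T\subset Q:=[0,1]^d$. Since $\mu(rT)$ is polynomial in $r>0$, the moments of arbitrarily small simplices already span $V$.

Recall that the Kuhn triangulation consists of the integer translates of the simplices $\{0\leq x_{\pi(1)}\leq\dots\leq x_{\pi(d)}\leq1\}$, where $\pi$ is a permutation. A \emph{block} is a triangulation of $Q$ that coincides with the Kuhn triangulation on $\partial Q$. Its moment is the sum of the moments of its elements. The first lemma shows that conformity has arbitrarily little effect on moments.

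\begin{lemma}\label{lem_block}
Every simplex $T$ in the interior of $Q$ is an element of blocks whose moments are arbitrarily close to $\mu(T)$.
\end{lemma}
\begin{proof}
Dilate $T$ by $1+\e$ and $Q$ by $1-\e$ about their centres. For small $\e$, the images satisfy $T'\subset\operatorname{int}Q'$. Let $E$ range over the proper faces of $T$ and the simplices of the Kuhn triangulation of $\partial Q$, and let $E'$ be the image of $E$ under the corresponding dilation. Triangulate the polyhedron $Q'\setminus\operatorname{int}T'$ so that every $E'$ is a union of faces (see \cite[Chapter 2]{RS72}), and subdivide until all diameters are below $\e$.

The two remaining shells are unions of the convex cells $\operatorname{conv}(E\cup E')$. The boundary of such a cell consists of $E$, $E'$, and the cells associated with the proper faces of $E$. Triangulate these cells in order of increasing dimension, by coning their already triangulated boundary from a relatively interior point. No $E$ is subdivided, so we obtain a block containing $T$. The shells have volume $O(\e)$, and the elements between them have diameter at most $\e$. Hence the elements other than $T$ contribute $O(\e)$ to the moment.
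\end{proof}

\begin{lemma}\label{lem_cone}
A linear form $\ell$ on $V$ that is nonnegative on all block moments is zero.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_block}, $\ell(\mu(T))\geq0$ whenever $\diam T<1/2$. Suppose $\ell\neq0$, so that the inequality is strict for some such $T$. Extend $\ell$ to all polynomials of degree less than $W$, and average over the images of $T$ under the orthogonal group. With $c_j=\ell(|\eta|^j)$, we obtain
\[\sum_{k<j<W,\ j\text{ even}}c_j\overline F_j(T)\geq0\qquad\text{if }\diam T<1/2,\]
and the sum is not identically zero. Let $j$ be the least index with $c_j\overline F_j\not\equiv0$. Replacing $T$ by $rT$ and letting $r\to0$ shows that $c_j\overline F_j(T)\geq0$ for every simplex. Now let the vertices tend to the collinear points $t_0e_1,\dots,t_de_1$. Then $\overline F_j(T)$ tends to $F_j(t)$ times the spherical mean of $\eta_1^j$, which is positive. Thus $c_jF_j\geq0$ on $\R^N$, contradicting $j<W$.
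\end{proof}

Let $\Sigma\subset V$ be the set of nonempty finite sums of block moments.

\begin{lemma}\label{lem_open}
The set $\Sigma$ has nonempty interior in $V$.
\end{lemma}
\begin{proof}
For $T\subset\operatorname{int}Q$ and $p\in T$, split $T$ into the simplices obtained by replacing one vertex by $p$. Let $\Psi_T(p)$ be the sum of their moments, degenerate pieces counting for zero. This is a polynomial in $p$, equal to $\mu(T)$ at the vertices. If $p$ is interior to $T$, the splitting turns a block containing $T$ into another block.

We claim that the ranges of the differentials $D\Psi_T(p)$, over all $T$ and interior $p$, span $V$. Let a linear form $\ell$ vanish on them. Then each $\ell\circ\Psi_T$ is constant on $T$, so $\ell\circ\mu$ is additive under every splitting, including splittings at boundary points. Barycentric subdivision is a succession of such splittings. Iterating it makes the diameters tend to zero, and the bound $|\mu(T')|\leq C|T'|\diam T'$ on the pieces gives $\ell(\mu(T))=0$. Hence $\ell=0$, proving the claim.

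There are therefore simplices $T_1,\dots,T_m$ such that $(p_1,\dots,p_m)\mapsto\sum_a\Psi_{T_a}(p_a)$ is a submersion at some interior point. Choose one block containing each $T_a$. Up to a fixed translation, the values of this map lie in $\Sigma$, and they cover an open set.
\end{proof}

The last step is in the spirit of the construction of averaging sets in \cite{SZ84}.

\begin{proof}[Proof of Proposition~\ref{prop_mesh}]
By Lemma~\ref{lem_cone}, the convex cone generated by the block moments is $V$. Finitely many of them then suffice to generate it. Rounding coefficients to positive integers, we see that every point of $V$ lies within a fixed distance $C$ of $\Sigma$. By Lemma~\ref{lem_open}, $\Sigma$ contains a ball $B(v,r)$, and hence $B(qv,qr)$ for every integer $q\geq1$. Take $qr>C$, and $v'\in\Sigma$ within distance $C$ of $-qv$. Then $-v'\in\Sigma$, so $0\in\Sigma$.

We have found finitely many blocks whose moments add up to zero. Place them in a row and repeat the row periodically. The result is conforming, because all blocks agree with the Kuhn triangulation on their boundaries. Separating homogeneous parts gives the statement.
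\end{proof}

\subsection{The error on this mesh}
The following argument is the usual Fourier analysis of periodic schemes \cite{SF73}.

\begin{proposition}\label{prop_upper}
The triangulation of Proposition~\ref{prop_mesh} satisfies Theorem~\ref{thm_order}\,{\rm(i)}.
\end{proposition}
\begin{proof}
As in \cite{HP24}, Young's inequality gives $\|K_\beta\ast\phi_i\|^2\lesssim\beta^{-d}h^{2d}$, so the variance in \eqref{split} is $\lesssim\sigma^2(h/\beta)^d$.

For the bias we work in $L^2(\R^d)$. On the unscaled mesh, the function $y\mapsto\sum_i\phi_i(y)e^{\ii\eta\cdot(x_i-y)}$ is periodic. Let $m_\gamma(\eta)$ be its Fourier coefficients, indexed by the dual lattice. By \eqref{moment} and Proposition~\ref{prop_mesh},
\[m_0(\eta)=1+O(|\eta|^W).\]
Fix $\rho>0$ such that $|\gamma|>2\rho$ for all $\gamma\neq0$. Write $f=f_1+f_2$, where $f_1$ carries the frequencies $|\eta|\leq\rho/h$. The Sobolev embedding, summed over unit cubes and rescaled, gives
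\[\|I_hg\|_{L^2}^2\lesssim h^d\sum_i|g(x_i)|^2\lesssim\int(1+|h\eta|^2)^s|\hat g(\eta)|^2\,d\eta .\]
Consequently $\|f_2\|_{L^2}+\|I_hf_2\|_{L^2}\lesssim h^s$ and $\|I_hf_1\|_{L^2}\lesssim1$.

The Fourier transform of $I_hf_1$ is supported in the disjoint balls $B(\gamma/h,\rho/h)$, and equals $m_\gamma(h\eta)\hat f_1(\eta)$ at $\eta+\gamma/h$. The part with $\gamma=0$ differs from $f_1$ by $O(h^{\min(s,W)})$. The other parts have frequencies of modulus at least $\rho/h$, where $|\hat K(\beta\,\cdot)|\lesssim(h/\beta)^M$. Finally, $|\hat K(\eta)-1|\lesssim\min(1,|\eta|^{s_r})$ gives $\|K_\beta\ast f-f\|_{L^2}\lesssim\beta^{\min(s,s_r)}$. This proves \eqref{upper}.

For the second estimate, take $\beta=\max\big((\sigma^2/n)^{1/(2s_r+d)},h^{W/s_r}\big)$ and $M$ such that $M(1-W/s_r)\geq W$.
\end{proof}

\section{Estimates from below}\label{sec_lower}
We test the estimator on localised plane waves. Terms of different degrees in the frequency cannot cancel one another, which lets us isolate the degree $W$ on an arbitrary mesh.

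\begin{proposition}\label{prop_lower}
Every quasi-uniform family satisfies Theorem~\ref{thm_order}\,{\rm(ii)}.
\end{proposition}
\begin{proof}
Fix $\psi,\chi\in C_c^\infty(\Omega)$ with $\psi\geq0$, $\int\psi=1$, and $\chi=1$ near the support of $\psi$. For $|\eta|\leq1$, put $f_\eta(x)=\chi(x) e^{\ii\eta\cdot x}$ and
\[\Gamma^\beta(\eta)=\int(K_\beta\ast I_hf_\eta-f_\eta)(x)\,\psi(x)e^{-\ii\eta\cdot x}\,dx .\]
The real and imaginary parts of $f_\eta$ are bounded in $H^s$. By \eqref{split}, $e(\beta,\sigma,h)\gtrsim\|\Gamma^\beta\|_\infty$, the supremum being over $|\eta|\leq1$. For small $h$ and $\beta$,
\[1+\Gamma^\beta(\eta)=\iint K(z)\psi(y+\beta z)\sum_i\phi_i(y)\,e^{\ii\eta\cdot(x_i-y-\beta z)}\,dy\,dz .\]
Let $\Gamma^\beta_j$ be the homogeneous part of degree $j$ in $\eta$. Taylor's formula and the equivalence of norms on polynomials of degree at most $j$ give
\begin{equation}\label{extract}
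\|\Gamma^\beta\|_\infty\geq c\,\|\Gamma_j^\beta\|_\infty-C(h+\beta)^{j+1}.
\end{equation}

First take $\beta=0$. By \eqref{moment}, with $y_T$ any point of $T$,
\[\Gamma^0_W(\eta)=\frac{\ii^W}{W!}\sum_T\psi(y_T)\,|T|\,F_W(\eta\cdot T)+O(h^{W+1}).\]
For a nondegenerate simplex, $\eta\mapsto\eta\cdot T$ is onto $\R^N$ modulo constants. The numbers $\overline F_W(T)$ are therefore nonzero and of one sign. Up to translation, the simplices $T/h$ lie in a compact set of nondegenerate simplices, so $|\overline F_W(T)|\gtrsim h^W$. Averaging over $|\eta|=1$ yields
\begin{equation}\label{key}
\|\Gamma_W^0\|_\infty\gtrsim h^W,
\end{equation}
and $\|\Gamma^0\|_\infty\gtrsim h^W$ follows from \eqref{extract}. Moving the convolution onto the smooth test function shows that $\|\Gamma^\beta-\Gamma^0\|_\infty\lesssim\beta^{s_r}$ for every $\beta$. This proves $e(\beta,\sigma,h)+\beta^{s_r}\gtrsim h^W$.

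Now let $s_r>W$. The last inequality settles the range $\beta^{s_r}\leq\e h^W$, for a small fixed $\e$. Outside this range, $h/\beta\to0$ uniformly as $h\to0$. Since $\sum_i\phi_i=1$,
\[\Gamma^\beta_{s_r}(\eta)=\frac{(-\ii\beta)^{s_r}}{s_r!}\int K(z)(\eta\cdot z)^{s_r}dz+O(h\beta^{s_r-1}),\]
and the integral is a nonzero polynomial in $\eta$. By \eqref{extract}, $e(\beta,\sigma,h)\gtrsim\beta^{s_r}\gtrsim h^W$ as long as $\beta\leq\beta_0$, for a small fixed $\beta_0$.

For $\beta\geq\beta_0$, take $f=c\chi\cos(\tau x_1)\in\mathcal F(s,R)$, with $c>0$. As $\hat K$ vanishes at infinity, we can fix $\tau$ so large that $\|K_\beta\ast f\|\leq\|f\|/2$ for all $\beta\geq\beta_0$. Since $I_hf\to f$ in $L^2$, we get $e(\beta,\sigma,h)\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $W\geq d/2$, apply \eqref{upper} with $\beta=n^{-1/(2s+d)}$ and $M=d/2$. Then $(h/\beta)^{d/2}\sim\beta^s=n^{-s/(2s+d)}$, while $h^{\min(s,W)}\lesssim n^{-1/2}$. If $W<d/2$, choose $s>d/2$ with $s/(2s+d)>W/d$. A kernel of order $s_r\geq s$ has $s_r>W$, and Proposition~\ref{prop_lower} excludes the optimal rate. The particular cases follow from Theorem~\ref{thm_values}.
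\end{proof}

\begin{remark}\label{rem_kuhn}
On the Kuhn mesh of size $h$, the first coordinate takes two values on the vertices of each element. By \eqref{gj}, the integrand of \eqref{moment} for $\eta=e_1$ is $h^jg_j(\{y_1/h\})$, where $\{\cdot\}$ is the fractional part. For $j=W(1,k)=2\lfloor k/2\rfloor+2$ we have $\int_0^1g_j\neq0$. Hence \eqref{key}, and with it Proposition~\ref{prop_lower}, holds on this mesh with $W(1,k)$ in place of $W$. For $k=3$ and $d\geq9$, the preceding proof then excludes rate optimality.
\end{remark}

\section{Low versus high dimension}\label{sec_values}
The four subsections prove the four parts of Theorem~\ref{thm_values}.

\subsection{The case when $k\leq2$}
Put $\mu_j=\sum_i\lambda_i(t_i-\lambda\cdot t)^j$, so that $\mu_1=0$. For $k=1$, we have $G_2=\mu_2\geq0$. For $k=2$, the shape functions are $2\lambda_i^2-\lambda_i$ and $4\lambda_i\lambda_l$, so
\[G_4=2\sum_{i,l}\lambda_i\lambda_l\Big(\frac{t_i+t_l}{2}-\lambda\cdot t\Big)^4-\mu_4=-\frac34(\mu_4-\mu_2^2)\leq0 .\]
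For $t=(1,0,\dots,0)$, both inequalities are strict for almost every $\lambda$. This proves (a).

\subsection{The case when $k=3$}
\begin{proposition}
Let $k=3$, let $a=\lfloor N/2\rfloor$, and let $j\geq4$ be even.
\begin{itemize}
\item[\rm(i)] $F_j(1,0,\dots,0)>0$.
\item[\rm(ii)] If $d\leq6$, then $F_4\geq0$.
\item[\rm(iii)] $F_j$ takes a negative value if $j=4$ and $a\geq4$, or if $6\leq j<a$.
\end{itemize}
\end{proposition}
Since $a\geq4$ is equivalent to $d\geq7$, and $a\geq d/2$, this implies (b).

\begin{proof}
(i) With $x=2u-1$, formula \eqref{newton} and the symmetry of $Y$ about $1/2$ give
\begin{equation}\label{cubic}
g_j(u)=(1-x^2)(x^2-\tfrac19)P_j(x^2),
\end{equation}
where $P_j\neq0$ is a polynomial with nonnegative coefficients, constant for $j=4$. The density of $u$ is proportional to $(1-x)^{d-1}$, whose even part has nonnegative coefficients. It remains to note that $\int_{-1}^1(1-x^2)(x^2-\frac19)x^{2i}dx$ has the sign of $\frac{2i+1}{2i+5}-\frac19>0$.

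(ii) Assume $\sum t_i=0$, and put $p_m=\sum t_i^m$. As cubics are reproduced, $G_4=\sum\varphi_\alpha t_\alpha^4-(\lambda\cdot t)^4$. The quantity $N(N+1)(N+2)\E\varphi_\alpha$ equals
\[N^2-6N+11,\qquad \tfrac92(4-N),\qquad 27,\]
when $\alpha$ has one, two or three nonzero entries respectively. Moreover,
\begin{align*}
\sum_{i\neq l}(2t_i+t_l)^4&=(17N-81)p_4+24p_2^2,\\
\sum_{i<l<m}(t_i+t_l+t_m)^4&=\tfrac12(N^2-17N+54)p_4+3(N-4)p_2^2,\\
N(N+1)(N+2)(N+3)\,\E(\lambda\cdot t)^4&=6p_4+3p_2^2 .
\end{align*}
Collecting terms,
\begin{equation}\label{quartic}
9N(N+1)(N+2)(N+3)F_4=N(2N^2+N+3)p_4-3(N^2-N-3)p_2^2 .
\end{equation}
Since $Np_4\geq p_2^2$, the right-hand side is at least $(6-N)(N+2)p_2^2$, which settles $N\leq6$. For $N=7$, it is nine times
\[84p_4-13p_2^2=12\sum_{i<l}(t_i-t_l)^4-\Big(\sum_{i<l}(t_i-t_l)^2\Big)^2 .\]
This is the form $L_7$ of Choi, Lam and Reznick. It is nonnegative on $\R^7$ by \cite[Proposition 2.5]{GKR16}, although it is not a sum of squares \cite[Theorem 2.8]{GKR16}.

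(iii) Let $t$ have $a$ entries equal to $1$ and the others equal to $0$. Then $F_j(t)=\E g_j(u)$ with $u$ of law $\Beta(a,a)$. For odd $N$, this follows by symmetrising the $\Beta(a,a+1)$ density, since $g_j(1-u)=g_j(u)$. By \eqref{cubic}, $F_4(t)$ has the sign of $\frac1{2a+3}-\frac19$, which is negative for $a\geq4$.

Let $6\leq j<a$. The terms $m=0$ and $m=3$ of \eqref{gj} together contribute
\[\E\big[u(1-u)^j(2-9u(1-u))\big]=-\E[u(1-u)^j]\,\Big(\frac{9\,(M^2-(j-1)^2)}{4M(M+1)}-2\Big),\]
where $M=2a+j+1$. The last factor increases with $M$, and equals $\frac{j-2}{(j+1)(3j+4)}\geq\frac{2}{11(j+1)}$ when $a=j+1$. Also, since $a\geq7$,
\[\E[u(1-u)^j]=\frac12\prod_{i=0}^{j-1}\frac{a+i}{2a+1+i}\geq\frac7{15}\,2^{-j}.\]
With $y=2-3u$, the terms $m=1$ and $m=2$ add up to
\[\tfrac92u(1-u)\,3^{-j}\,y(1-y)\big(y^{j-1}+(1-y)^{j-1}\big).\]
This is nonpositive unless $0<y<1$. For $\frac12\leq y\leq1$, we have $(j+1)y^j(1-y)\leq\frac12$ and $(j+1)y(1-y)^j\leq\frac14$, and symmetrically for $y\leq\frac12$. The sum is therefore at most $\frac{27}{32}3^{-j}/(j+1)$. Altogether,
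\[(j+1)3^jF_j(t)\leq\frac{27}{32}-\frac{14}{165}\Big(\frac32\Big)^j<0\qquad\text{for }j\geq6.\qedhere\]
\end{proof}

\subsection{The case when $d\leq3$}
By (a) and (b), we may assume $k\geq4$. Let $\epsilon=0$ for odd $k$ and $\epsilon=1$ for even $k$. For $t_0<\dots<t_d$, put $u_w=\sum_{t_i<w}\lambda_i$ and
\[\mathcal I(t)=\E\int_{t_0}^{t_d}\sin(\pi ku_w)\,(\lambda\cdot t-w)^\epsilon\prod_i|w-t_i|^{k\lambda_i}\,dw .\]

\begin{lemma}\label{lem_cut}
There is $c_k>0$ such that $F_{k+1+\epsilon}(t)=(-1)^\epsilon c_k\,\mathcal I(t)$.
\end{lemma}
\begin{proof}
Take all $\lambda_i>0$, $\tau>0$ and $a_i=e^{\tau t_i/k}$. The exponents in $\Pi(\zeta)=\prod_i(\zeta+a_i)^{k\lambda_i}$ add up to an integer, so $\Pi$ is holomorphic off $[-a_d,-a_0]$. By \eqref{gen}, $\sum\varphi_\alpha e^{\tau t_\alpha}$ is the integral of $\Pi(\zeta)/(2\pi\ii\zeta)$ over a large circle. Shrink the circle onto the pole and the cut. The residue is $\Pi(0)=e^{\tau\lambda\cdot t}$, and just above the point $-e^{\tau w/k}$, the argument of $\Pi$ is $\pi ku_w$. Dividing by $\Pi(0)$, we get
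\[\sum_{j\geq0}G_j\frac{\tau^j}{j!}=1+\frac{\tau}{\pi k}\int_{t_0}^{t_d}\sin(\pi ku_w)\prod_i\big|1-e^{\tau(w-t_i)/k}\big|^{k\lambda_i}dw .\]
As $\tau\to0$, the product equals
\[(\tau/k)^k\prod_i|w-t_i|^{k\lambda_i}\,\Big(1-\frac\tau2(\lambda\cdot t-w)+O(\tau^2)\Big).\]
Compare the coefficients of $\tau^{k+1+\epsilon}$ and average over $\lambda$.
\end{proof}

In Appendix~\ref{app_sign} we prove that
\begin{equation}\label{positive}
\mathcal I(t)>0\qquad\text{for }d\leq3,\ k\geq4 .
\end{equation}
By symmetry and continuity, $F_{k+1+\epsilon}$ is then nonzero and of constant sign. Since $k+1+\epsilon$ is the least even integer above $k$, part (c) follows.

\subsection{The case when $d\to\infty$}
The constant $k/2-1$ has the following origin. For large $j$, the main contribution to $F_j$ comes from the vertices where $t$ is extremal, at the end of the range of $t$ that is farther from typical values of $\lambda\cdot t$. There are at most about $N/2$ of them. The $j$-th power tilts the law of $\lambda$, and lowers their total weight $u$ to at most about $N/(2(N+j))$. The first sign change of the shape function $\binom{ku}{k}$ is at $u=1/k$, which can be reached only if $j\leq(k/2-1)N$. The next two propositions make this rigorous.

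\begin{proposition}\label{prop_liminf}
Let $k\geq3$. Suppose that $N\to\infty$ along a sequence, and that $j=j(N)>k$ is even, with $j/N\to\rho<k/2-1$. Then $F_j$ eventually takes both signs.
\end{proposition}
\begin{proof}
By \eqref{gj}, $|g_j(u)|\leq C_k\max(u,1-u)^j$. For a lower bound, let $0<u<1/2$, and put $v=\frac12-u$, $Z=|Y-\frac12|$ and $m=j-k-1$. Since $v+Z\leq1$,
\[2\,\E(Y-u)^m=\E\big[(v+Z)^m+(v-Z)^m\big]\geq v\,\E(v+Z)^j\geq\frac{v}{16}\,j^{-k}(1-u)^j .\]
In the last step, we kept the event $Y>1-1/j$, of probability at least $j^{-k}$, and used $(1-2/j)^j\geq1/16$. By \eqref{newton},
\begin{equation}\label{gj_below}
-g_j(u)/\omega(u)\geq \tfrac1{32}(\tfrac12-u)\,j^{-k}(1-u)^j
\end{equation}
whenever $\omega(u)\neq0$.

Choose $0<u_*<\frac1{2(1+\rho)}$ with $\omega(u_*)\neq0$, and set $\vartheta=(1+\rho)u_*<\frac12$. Let $t$ have $a=\lceil\vartheta N\rceil$ entries equal to $1$ and the others equal to $0$. Then $F_j(t)$ is a positive multiple of $\int_0^1u^{a-1}(1-u)^{N-a-1}g_j(u)\,du$. The $N$-th root of $u^{a-1}(1-u)^{N-a-1}\max(u,1-u)^j$ converges uniformly to
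\[\Phi(u)=u^\vartheta(1-u)^{1-\vartheta}\max(u,1-u)^\rho .\]
As $\Phi(u)>\Phi(1-u)$ for $0<u<\frac12$, the unique maximum of $\Phi$ is at $\vartheta/(1+\rho)=u_*$.

Fix a small interval around $u_*$. For some $\e>0$, the integral outside it is $O((\Phi(u_*)-2\e)^N)$. By \eqref{gj_below}, the integral over it has the sign of $-\omega(u_*)$, and modulus at least $cj^{-k}(\Phi(u_*)-\e)^N$. So $F_j(t)$ eventually has the sign of $-\omega(u_*)$. Since $\frac1{2(1+\rho)}>\frac1k$, we may place $u_*$ on either side of the simple zero $1/k$ of $\omega$.
\end{proof}

For the converse, all vectors $t$ have to be considered.

\begin{proposition}\label{prop_limsup}
Let $k\geq3$ and $\rho>k/2-1$. There is $j_0=j_0(k,\rho)$ such that $(-1)^{k-1}F_j(t)>0$ for every $d$, every even $j\geq\max(j_0,\rho N)$ and every nonconstant $t$.
\end{proposition}
\begin{proof}
All constants in this proof depend only on $k$ and $\rho$. We may assume $\min_it_i=0$ and $\max_it_i=t_0=1$. Put $X=\lambda\cdot t$, $D=1-X$, and
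\[G^+=\sum_\alpha\varphi_\alpha(\lambda)(t_\alpha-X)_+^j,\qquad H=\E D^j+\E X^j\geq2^{-j}.\]
Since $j$ is even, $F_j(t)$ is the sum of $\E G^+$ and the same quantity for the vector $(1-t_i)_i$. Fix $\theta$ with $\frac1{2(1+\rho)}<\theta<\frac1k$. For a small $\delta>0$ to be chosen, let
\[S=\{i:t_i>1-\delta\},\qquad u=\sum_{i\in S}\lambda_i .\]

\emph{The event $u>\theta$ is negligible.} Let $Z=\sum_{i\notin S}\nu_i(1-t_i)\leq1$, which is independent of $u$. We have $(1-u)Z\leq D\leq(1-u)Z+\delta$ and $X\geq(1-\delta)u$. Distinguishing $D<1/4$ from $D\geq1/4$, we find
\begin{align*}
\E\big[D^j\mathbf 1_{u>\theta}\big]&\leq4^{-j}+(1-4\delta)^{-j}\,\E Z^j\;\E\big[(1-u)^j\mathbf 1_{u>\theta}\big],\\
H&\geq(1-\delta)^j\,\E Z^j\;\E\big[(1-u)^j+u^j\big].
\end{align*}
By Lemma~\ref{lem_beta} of Appendix~\ref{app_further}, the ratio of the last two expectations in $u$ is at most $e^{-c_1j}$, with $c_1$ independent of $\delta$. Choosing $\delta$ so that $(1-4\delta)(1-\delta)\geq e^{-c_1/2}$, we obtain
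\begin{equation}\label{bad}
\E\big[D^j\mathbf 1_{u>\theta}\big]\leq2e^{-cj}H .
\end{equation}

\emph{A pointwise bound.} Put $y_i=j(1-t_i)/D$, $y_\alpha=\alpha\cdot y/k$ and $a_i=e^{-y_i/k}$. Then
\[G^+=D^j\sum_\alpha\varphi_\alpha(\lambda)\,(1-y_\alpha/j)_+^j .\]
By Lemma~\ref{lem_alt} of Appendix~\ref{app_further}, $\sum|\varphi_\alpha|\leq C$, so $|G^+|\leq CD^j$.

Suppose now that $u\leq\theta$, and let $S'=\{i:y_i\leq2k\log j\}$. Then $0\in S'$, and $S'\subset S$ for large $j$. If $\alpha$ is not supported in $S'$, then $y_\alpha\geq2\log j$; these terms contribute $O(j^{-2})$ to the sum. If $\alpha$ is supported in $S'$, then
\[(1-y_\alpha/j)_+^j=a^\alpha\big(1+O(j^{-1}\log^2j)\big).\]
Apply both parts of Lemma~\ref{lem_alt} to $S'$, whose weight is at most $\theta<1/k$. After multiplication by $(-1)^{k-1}$, these terms add up to at least
\[\big(c-O(j^{-1}\log^2j)\big)\sum_{i\in S'}\lambda_ia_i^k\geq\frac c2\,\lambda_0\]
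for large $j$. Thus, whatever the value of $u$,
\[(-1)^{k-1}G^+\geq D^j\big(c\lambda_0-Cj^{-2}-C\mathbf 1_{u>\theta}\big).\]

\emph{Conclusion.} The variable $D/(1-\lambda_0)$ is independent of $\lambda_0$, which has law $\Beta(1,N-1)$. Hence $\E[\lambda_0D^j]=\E D^j/(N+j)$, where $N+j\leq(1+1/\rho)j$. Take expectations, use \eqref{bad}, and add the corresponding inequality for $(1-t_i)_i$. This gives
\[(-1)^{k-1}F_j(t)\geq\big(cj^{-1}-Cj^{-2}-Ce^{-cj}\big)H,\]
which is positive for large $j$.
\end{proof}

Proposition~\ref{prop_limsup} shows that $W(d,k)\leq\max(j_0,\rho N)+2$ for every $\rho>k/2-1$. In particular, $W$ is always finite. Proposition~\ref{prop_liminf}, applied with $j=W(d,k)$, shows that $W/d$ has no limit point below $k/2-1$. This proves (d), and completes the proofs of Theorems~\ref{thm_order} and~\ref{thm_values}.

\appendix
\section{A proof of the inequality~\eqref{positive}}\label{app_sign}
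We split $\mathcal I(t)$ over the intervals $(t_m,t_{m+1})$. The integrand is invariant under $(t,w)\mapsto(-t,-w)$, so it is enough to study the first interval and, for $d=3$, the middle one.

On $(t_m,t_{m+1})$, the variable $u=u_w$ has law $\Beta(m+1,d-m)$. We condition on the proportions $\nu_i>0$; all bounds below are uniform in them. Set
\[A=\prod_{i\leq m}(w-t_i)^{\nu_i},\qquad B=\prod_{i>m}(t_i-w)^{\nu_i},\]
and let $\overline A\geq A$ and $\overline B\geq B$ be the corresponding arithmetic means. Put
\[L=\overline A+\overline B,\qquad p=\overline B/L,\qquad c=k\log(A/B),\qquad \kappa=\pi k>12 .\]
Then $L$ does not depend on $w$, and $\lambda\cdot t-w=L(p-u)$. The conditional contribution of the interval is
\[C_mL^\epsilon\int_{t_m}^{t_{m+1}}B^kJ\,dw,\qquad J=\int_0^1\sin(\kappa u)\,q(u)\,e^{cu}\,du,\]
where $q(u)=u^m(1-u)^{d-1-m}(p-u)^\epsilon$. The normalising constants are $C_0=d$ and, for $d=3$, $C_1=6$.

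Let $r(c)=1/(c^2+\kappa^2)$ and $\partial=d/dc$. For $q=1$, the inner integral is $\kappa(1-(-1)^ke^c)r$. Differentiating in $c$ with $p$ held fixed, we find in general
\begin{equation}\label{J}
J=\kappa\big(q(\partial)r-(-1)^ke^c\,q(1+\partial)r\big).
\end{equation}
From $r'=-2cr^2$, $r''=(8c^2r-2)r^2$ and $r'''=24c(1-2c^2r)r^3$, we get
\begin{equation}\label{r}
|r'|\leq\frac r\kappa\leq\frac{12\,r}{144},\qquad|r''|\leq\frac{2r}{\kappa^2}\leq\frac{2\,r}{144},\qquad|r'''|\leq r^2\leq\frac r{144}.
\end{equation}

\subsubsection*{The first interval}
Here $A=\overline A=w-t_0$. The function $B$ is concave in $w$, and $-B'=B\sum_{i\geq1}\nu_i/(t_i-w)\geq1$ by the arithmetic--geometric mean inequality. So $A+B$ is nonincreasing and $B-AB'$ is nondecreasing. The variable $x=A/(A+B)$ increases from $0$ to $1$, and
\[B^k\,dw=(1-x)^kv(x)\,dx,\qquad\text{where }v=\frac{(A+B)^{k+2}}{B-AB'}\text{ is nonincreasing.}\]
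Also $c=k\log\frac{x}{1-x}$, and $x\leq\frac12$ implies $p\geq\frac12$.

We have $q=(1-u)^{d-1}$ for odd $k$, and $q=p(1-u)^d-(1-p)u(1-u)^{d-1}$ for even $k$. Expanding and using \eqref{r} gives
\[144\,q(\partial)r\geq\begin{cases}\alpha_1r&\text{if }p\geq\frac12,\\-\alpha_2r&\text{always},\end{cases}\qquad-144\,(-1)^kq(1+\partial)r\geq-\alpha_3r,\]
with the following constants.
\[\begin{array}{l|ccc|c}
&\alpha_1&\alpha_2&\alpha_3&\alpha_0:=\alpha_1-\alpha_2-2\alpha_3\\\hline
k\text{ odd},\ d\leq3&118&0&12&94\\
k\text{ even},\ d=1&60&12&12&24\\
k\text{ even},\ d=2&52&14&14&10\\
k\text{ even},\ d=3&42&17&3&19
\end{array}\]
Pair a point $x\leq\frac12$ with $1-x$; the value of $r$ is the same at both. By \eqref{J}, the integrand with respect to $dx$ is at least $\frac{\kappa}{144}(\alpha_1-\alpha_3)(1-x)^kv(x)r$ at the first point, and at least $-\frac{\kappa}{144}(\alpha_2+\alpha_3)(1-x)^kv(1-x)r$ at the second. Since $v(1-x)\leq v(x)$,
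\[\int_{t_0}^{t_1}B^kJ\,dw\geq\frac{\alpha_0\kappa}{144}\int_{\{A\leq B\}}B^kr\,dw>0 .\]
This proves \eqref{positive} for $d\leq2$.

For $d=3$ and even $k$, we need a quantitative version. Let $\ell=t_1-t_0$, so that $L\geq\ell$ and $B\geq\ell-A$. For fixed $A$, the quantity $B^kr(k\log(A/B))$ increases with $B$, by \eqref{r}. For $\ell/4\leq A\leq\ell/2$, it is therefore at least $(\ell/2)^k/(2\kappa^2)$, because $\log3<\pi$. The first interval thus contributes at least
\begin{equation}\label{gain}
\frac{57}{8}\,2^{-k}\,\frac{\ell^{k+2}}{144\,\kappa}.
\end{equation}

\subsubsection*{The middle interval}
Let $d=3$ and $m=1$. For odd $k$, formula \eqref{J} reads
\[J=2\kappa r^2(1+e^c)\big(c\tanh(c/2)+1-4c^2r\big).\]
This is positive: $4c^2r<1$ if $|c|\leq6$, and $c\tanh(c/2)>3$ otherwise. So \eqref{positive} holds.

Let $k$ be even. By reflection, it suffices to show that the contribution of $\{A\leq B\}$ is compensated by \eqref{gain}. On this set $\gamma=-c\geq0$, and
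\[J/\kappa=\big(p-(1-p)e^{-\gamma}\big)r'-\big(1+p+(2-p)e^{-\gamma}\big)r''+(1-e^{-\gamma})r''' .\]
Here $r'=2\gamma r^2\geq0$ and $e^{-\gamma}r'\leq r^2$. By \eqref{r},
\[J\geq-\frac{(1+6+1)\,\kappa r}{144}\geq-\frac8{144\,\kappa}.\]
Using instead $-r''\geq(2-\gamma/3)r^2$, $|r'''|\leq r^2$ and $\gamma e^{-\gamma}\leq3/8$, we get
\[\frac{J}{\kappa r^2}\geq\frac{5p-1}3\,\gamma-\frac{8-7p}3\,\gamma e^{-\gamma}+1+2p>0\qquad\text{if }p\geq\frac15 .\]
A negative value therefore requires $\overline A>4\overline B$. On the other hand, $w-t_1\leq A\leq B\leq\overline B$, so $\overline A\leq w-t_0\leq\ell+\overline B$. Wherever $J<0$, it follows that $w-t_1\leq B\leq\overline B\leq\ell/3$ and $L\leq5\ell/3$. The contribution of $\{A\leq B\}$ is thus at least
\[-6\cdot\frac{5\ell}3\cdot\Big(\frac\ell3\Big)^{k+1}\frac8{144\,\kappa}=-\frac{80}3\,3^{-k}\,\frac{\ell^{k+2}}{144\,\kappa}.\]
Since $\frac{80}33^{-k}<\frac{57}82^{-k}$ for $k\geq4$, the proof is complete.\qed

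\section{Further estimates}\label{app_further}
The first inequality below is a weighted form of the bound $\binom{2k-1}{k}$ for the Lebesgue function \cite{Bos83}. The proof of the second adapts Kaluza's log-convexity argument \cite{Kal28}.

\begin{lemma}\label{lem_alt}
Let $S$ be a nonempty set of indices, with $\lambda_i>0$ and $a_i>0$ for $i\in S$. Put $u=\sum_S\lambda_i$ and $\mathfrak m=\sum_S\lambda_ia_i^k$. Summing over the $\alpha$ supported in $S$ with $|\alpha|=k$, we have
\[\sum|\varphi_\alpha(\lambda)|\,a^\alpha\leq\binom{2k-1}k\mathfrak m .\]
If moreover $ku<1$, then
\[(-1)^{k-1}\sum\varphi_\alpha(\lambda)\,a^\alpha\geq\mathfrak m\prod_{m=1}^{k-1}\Big(1-\frac{ku}m\Big).\]
\end{lemma}
\begin{proof}
Let $p_m=k\sum_S\lambda_ia_i^m$. The first sum is at most
\[[z^k]\prod_S(1-za_i)^{-k\lambda_i}=[z^k]\exp\Big(\sum_{m\geq1}p_m\frac{z^m}m\Big).\]
By H\"older's inequality, $p_m\leq k\,\mathfrak m^{m/k}$ for $1\leq m\leq k$. The coefficient is thus at most $[z^k](1-\mathfrak m^{1/k}z)^{-k}=\binom{2k-1}k\mathfrak m$.

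Next, write $\prod_S(1-za_i)^{k\lambda_i}=1-\sum_{m\geq1}b_mz^m$. By \eqref{gen}, the left-hand side of the second inequality is $b_k$. Logarithmic differentiation gives
\[\gamma_m:=\frac{mb_m}{p_m}=1-\sum_{l=1}^{m-1}b_l\frac{p_{m-l}}{p_m},\qquad\gamma_1=1 .\]
The sequence $(p_m)_{m\geq0}$ is log-convex, so $p_{m+1-l}/p_{m+1}\leq p_{m-l}/p_m$ for $1\leq l\leq m$. If $b_1,\dots,b_m\geq0$, it follows that
\[\gamma_{m+1}\geq\gamma_m-\frac{b_mp_0}{p_m}=\Big(1-\frac{ku}m\Big)\gamma_m\geq0 .\]
Induction and $b_k=\gamma_k\mathfrak m$ give the claim.
\end{proof}

\begin{lemma}\label{lem_beta}
Let $\rho>0$ and $\frac1{2(1+\rho)}<\theta<1$. There is $c_1=c_1(\rho,\theta)>0$ with the following property. If $a,b,j$ are positive integers with $j\geq\rho(a+b)$, and $u$ has law $\Beta(a,b)$, then
\[\E\big[(1-u)^j\mathbf 1_{u>\theta}\big]\leq e^{-c_1j}\,\E\big[(1-u)^j+u^j\big].\]
\end{lemma}
\begin{proof}
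Fix $\theta'$ with $\frac1{2(1+\rho)}<\theta'<\theta$, and put $M=a+b+j$. If $a\leq\theta'M$, Hoeffding's inequality gives
\[\frac{\E[(1-u)^j\mathbf 1_{u>\theta}]}{\E(1-u)^j}=\mathbb P\big(\Beta(a,b+j)>\theta\big)=\mathbb P\big(\operatorname{Bin}(M-1,\theta)\leq a-1\big)\leq e^{-2(\theta-\theta')^2j}.\]
Otherwise $a-b=2a-(a+b)\geq c'M$, with $c'=2\theta'-\frac1{1+\rho}>0$, and
\[\frac{\E(1-u)^j}{\E u^j}=\prod_{i=0}^{j-1}\frac{b+i}{a+i}\leq e^{-c'j}.\qedhere\]
\end{proof}

\end{document}
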